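# Multitask learning meets rigidity theory: which training sets allow task imputation?

Claude

*Autonomous unpublished manuscript*

## Abstract

In multilinear multitask learning, tasks are indexed by pairs, and a low multilinear rank $(r_1,r_2,r_3)$ allows us to predict tasks that have no training examples. We ask which allocations of examples to tasks make this possible. We give an exact answer for generic noiseless data, provided that the feature rank $r_1$ is large compared with the number of examples per task and the examples are not concentrated on a few indices. Regard the examples as the edges of a bipartite graph. Then finitely many tensors fit the data if and only if there are at least as many examples as parameters, and the graph contains, disjointly, a spanning tree, $r_2-1$ edges at each first index, and $r_3-1$ edges at each second index. The tensor is unique if this remains true after any one example is removed. We also characterize the individual tasks that are determined up to finitely many values. All the conditions can be checked in polynomial time.

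## 1 Introduction

Multilinear multitask learning (MLMTL) [1, 2] concerns linear regression tasks indexed by pairs, such as *customers* × *time periods*. Their weight vectors form a $d\times P\times Q$ tensor of low multilinear rank. Its main attraction is *task imputation*: we may learn the preferences of a customer in a period in which that customer rated nothing.

Wimalawarne, Sugiyama, and Tomioka [1] analyzed three trace norms for this problem. Their tasks are drawn at random, and their sample complexities refer to the total number of examples. However, imputation also depends on *where* the examples are. For instance, if two groups of customers are never active in a common period, no amount of data allows imputation across the groups. Given the number $m_{pq}$ of examples of each task, we would like to know which weight vectors are determined.

For $d=1$ this is the question of which patterns of entries determine a low-rank matrix. There, counting parameters gives the wrong answer, even if we count them on every subgraph. One might expect the tensor problem to be harder.

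In this paper, we show that a shared core with many feature directions makes the problem easier. In a regime in which no task can be learned on its own, counting is exact, for arbitrarily large $r_2$ and $r_3$. This yields necessary and sufficient conditions for finitely many solutions and a sufficient condition for a unique one. For example, in a wide range of dimensions, one example from each of $D+1$ random tasks determines a tensor with $D$ parameters, and $D+1$ cannot be lowered. Table 1 compares these results with earlier ones.

**Table 1:** Conditions for identifying a generic low-rank matrix or tensor with $D$ parameters.

| Observations | Pattern | Result |
|---|---|---|
| Dense generic measurements [7] | None | $D+1$ measurements suffice |
| Tensor entries [8] | A prescribed cross | $D$ entries suffice |
| Entries of a rank-$r$ matrix [6] | Any graph | Connectivity $O(r^3)$ suffices; $r^2$ does not |
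| **MLMTL examples (this paper)** | **Any admissible graph** | **Exact criterion; edge connectivity 2 suffices, given enough examples overall and per index** |

## 2 Designs and the parameters they determine

The tensors of multilinear rank at most $(r_1,r_2,r_3)$ are those with fibers
$$w_{pq}=A\,G(u_p,v_q),\qquad (p,q)\in[P]\times[Q], \tag{1}$$
where $A\in\mathbb R^{d\times r_1}$ and $G:\mathbb R^{r_2}\times\mathbb R^{r_3}\to\mathbb R^{r_1}$ is bilinear. We write $\theta=(A,G,u,v)$. We assume $2\le r_2\le P$, $2\le r_3\le Q$, and either $r_1\le\min(d,r_2r_3)$ or $r_1=d$. The choice $r_1=d$ leaves the feature mode unconstrained. In both cases the dimension of the model (see [22]) is
$$D=r_2P+r_3Q-1+D_0,\qquad D_0:=r_1r_2r_3+r_1(d-r_1)-r_2^2-r_3^2+1 .$$

A *design* $E$ is a bipartite multigraph on the *rows* $[P]$ and the *columns* $[Q]$, with one edge for each example. An example $e$ of task $(p,q)$ has an input $x_e\in\mathbb R^d$ and a response $y_e=\langle x_e,w_e\rangle$, where $w_e:=w_{pq}$. A tensor *fits* if it has the form (1) and gives the same responses.

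We assume that $\theta$ and the inputs are *generic*, that is, their coordinates are algebraically independent over $\mathbb Q$. This holds almost surely if they have a joint density.

### 2.1 Existing conditions

Singer and Cucuringu [3] and Király, Theran, and Tomioka [4] related matrix completion to graph rigidity. Rank one is governed by connectivity, and Bernstein [5] characterized rank two. For general rank $r$, Garamvölgyi et al. [6] proved that vertex connectivity $O(r^3)$ is sufficient and that $r^2$ is not.

For tensors, Ashraphijuo et al. [9] studied deterministic patterns of entries through an auxiliary constraint tensor. Sufficient conditions are known for CP and tensor train models when entire fibers are observed [10, 11]. Cruickshank et al. [12] developed a general theory of rigidity under algebraic constraints. In MLMTL, each observation is one generic linear functional of one fiber, and the core $G$ that defines the constraints is itself unknown.

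The closest models for our statements are Tay's theorem on body-bar frameworks [13], Whiteley's count for scene analysis [14], and the theorem of Connelly, Jordán, and Whiteley that redundantly rigid body-bar frameworks are globally rigid [15].

### 2.2 A new count

Suppose that a nonempty set of examples $F$ touches $P(F)$ rows and $Q(F)$ columns, and that these form $k(F)$ connected components. We define
$$f(F):=r_2P(F)+r_3Q(F)-k(F)+D_0,$$
$$\nu(E):=\min\Big\{|E|,\ \min_{\emptyset\ne F\subseteq E}\big(f(F)+|E\setminus F|\big)\Big\}. \tag{2}$$
Equivalently, $\nu(E)$ is the largest number of examples that can be divided into

- a forest,
- at most $r_2-1$ examples from each row,
- at most $r_3-1$ examples from each column, and
- at most $D_0$ further examples.

This follows from Rado's theorem [21]: for subsets $(S_e)_{e\in E}$ of a matroid, the largest independent partial transversal has size $\min_F\{\operatorname{rank}(\bigcup_{e\in F}S_e)+|E\setminus F|\}$. Take the direct sum of the graphic matroid of $E$ and a free matroid with $r_2-1$ slots per row, $r_3-1$ slots per column, and $D_0$ common slots. Let $S_e$ consist of $e$, the slots at its endpoints, and the common slots. For nonempty $F$ the union then has rank $f(F)$.

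In particular, $\nu(E)\le D$, and matroid intersection computes $\nu(E)$ in polynomial time.

## 3 Theory for task imputation

Throughout the paper, we fix an integer $m$ such that
$$\max(r_2/r_3,\ r_3/r_2)\le m\le r_1/20. \tag{3}$$
A design is *admissible* if every task has at most $m$ examples and one of the following holds.

1. Every row has at most $mr_3$ examples, and every column has at most $mr_2$. We then call the design *scarce*.
2. Deleting at most $13r_2$ rows and at most $13r_3$ columns always leaves at least $D+13mr_2r_3$ examples.

The first condition says that a row has few examples compared with the $r_1r_3$ entries of its slice $G(u_p,\cdot)$, and similarly for a column. The second allows large degrees and heterogeneous dimensions.

Let $J_{pq}$, or $J_e$, be the Jacobian of $w_{pq}$ with respect to $\theta$. The *gradient* of example $e$ is $x_e^\top J_e$. We denote the rank of the gradients of $F$ by $\operatorname{rk}(F)$, and the rank of the stacked matrices $(J_e)_{e\in F}$ by $\rho(F)$. An example $e\in E$ is *redundant* if $\operatorname{rk}(E-e)=\operatorname{rk}(E)$.

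We use the Jacobian criterion: in characteristic zero, a rational function is algebraic over given rational functions if and only if its gradient lies in the span of theirs. The first lemma is a standard consequence (see [4]).

**Lemma 1.** *If the rows of $J_{pq}$ lie in the span of the gradients of $E$, then the $(p,q)$ fibers of the fitting tensors take finitely many values, all algebraic over $\mathbb Q(x_e,y_e:e\in E)$. Otherwise they take infinitely many values.*

*Proof.* In the first case, each coordinate $w$ of $w_{pq}$ satisfies a polynomial relation $\Pi(y,w)=0$ over $\mathbb Q(x)$ with $\Pi(y,\cdot)\ne0$. Since $\theta$ is generic, this relation holds identically in $\theta$, and hence for every fitting tensor. In the second case, the constant rank theorem gives a real curve through $\theta$ along which the responses are constant and $w_{pq}$ is not. ∎

We call a set of examples *rich* if it contains a scarce subset of size $12mr_2r_3$, every row it touches has at least $r_2/(2m)$ distinct neighbors, and every column it touches has at least $r_3/(2m)$. The next two lemmas are proved in Appendices A and B.

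**Lemma 2.** *Let $E$ be admissible, and suppose that its set $R$ of redundant examples is nonempty.*

*(a) For $e\in R$, the rows of $J_e$ lie in the span of the gradients of $R-e$. Moreover, $\operatorname{rk}(E)=\rho(R)+|E\setminus R|$.*

*(b) The set $R$ is rich, and it remains rich when one row and one column are deleted.*

**Lemma 3.** *Every nonempty $F$ satisfies $\rho(F)\le f(F)$, with equality if $F$ is rich.*

Lemma 3 is the main step. Together the two lemmas show that the count (2) is exact.

**Theorem 1.** *If $E$ is admissible, then $\operatorname{rk}(E)=\nu(E)$. An example $e$ is redundant if and only if $\nu(E-e)=\nu(E)$.*

*Proof.* Every design satisfies $\operatorname{rk}(E)\le\rho(F)+|E\setminus F|$ for all $F\subseteq E$, so Lemma 3 gives $\operatorname{rk}(E)\le\nu(E)$. If $R$ is empty, then $\operatorname{rk}(E)=|E|\ge\nu(E)$. Otherwise Lemmas 2 and 3 give $\operatorname{rk}(E)=f(R)+|E\setminus R|\ge\nu(E)$.

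If $e\in R$, then $\nu(E)\ge\nu(E-e)\ge\operatorname{rk}(E-e)=\nu(E)$. If $e\notin R$, then deleting $e$ lowers by one the term of (2) that we just found to be minimal. ∎

Now we state the consequences for imputation.

**Corollary 1** (All tasks). *Let $E$ be admissible. Finitely many tensors fit if and only if $|E|\ge D$ and $E$ contains, disjointly, a spanning tree of the $P+Q$ indices, $r_2-1$ examples from each row, and $r_3-1$ examples from each column.*

*Proof.* The rows of all the $J_{pq}$ span a space of dimension $D$. By Lemma 1, finiteness is equivalent to $\operatorname{rk}(E)=D$. By Section 2.2, the stated condition is $\nu(E)=D$. ∎

**Corollary 2** (One task). *Let $E^+$ be obtained from $E$ by adding one example of task $(p,q)$, and suppose that $E^+$ is admissible. Then $E$ determines $w_{pq}$ up to finitely many values if and only if $\nu(E^+)=\nu(E)$.*

*Proof.* By Lemmas 1 and 2(a), finiteness holds exactly when the added example is redundant in $E^+$. Now apply Theorem 1. ∎

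The next two theorems concern uniqueness. Their proofs are in Appendices C and D.

**Theorem 2.** *Let $E$ be admissible. If row $p$ and column $q$ are joined by a path of redundant examples, then every fitting tensor has the fiber $w_{pq}$. In particular, the fitting tensor is unique if $\nu(E-e)=D$ for every $e\in E$.*

**Theorem 3.** *Let $E$ be admissible with $|E|\le D$. Then at least two real tensors fit for a set of $(\theta,x)$ of positive Lebesgue measure.*

## 4 Examples

### 4.1 Designs with large degrees

**Corollary 3.** *Let $E$ be admissible and 2-edge-connected, with $|E|>D$. If every row has at least $2r_2$ examples and every column has at least $2r_3$, then the fitting tensor is unique.*

*Proof.* Let $\emptyset\ne F\subseteq E-e$. If $F$ is connected and spanning, then $f(F)=D$. Otherwise, partition the indices into the components of $F$ and the untouched indices. Summing the numbers of edges that leave each part and halving, we find that at least
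$$k(F)+r_2(P-P(F))+r_3(Q-Q(F))$$
examples of $E$ join different parts. Hence $f(F)+|(E-e)\setminus F|\ge D$. Thus $\nu(E-e)=D$, and Theorem 2 applies. ∎

For instance, let $r_2=r_3=r$, $r_1\ge60$, and $P=Q\ge D_0$, and take $m=3$. A connected regular bipartite graph of degree at least two has no bridge. Therefore *every connected $(2r+1)$-regular design determines the tensor uniquely*. No $2r$-regular design does, because it has fewer than $D$ examples.

### 4.2 Random tasks

**Corollary 4.** *There is an absolute constant $C$ with the following property. Let $P=Q=n$, $r_2=r_3=r\ge C\log n$, and $D+1\le\min(n^2,mrn/2)$. Choose $D+1$ distinct tasks uniformly at random and observe one example of each. Then the fitting tensor is unique with probability at least $1-1/n$.*

*Proof.* Let $M=D+1=2rn+D_0$ and $\mu=M/n\ge2r$. We claim that, with the stated probability, all degrees are at most $2\mu\le mr$, and every set of $j\ge1$ indices spans at most $M(j-1)/(2n-1)$ edges.

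The latter bound is trivial for $j\le2$ and for $j=2n$. For $3\le j\le n$, the expected number of spanned edges is at most $\mu j/4$, and the permitted number is at least $\mu j/3$. For $j>n$, let $i=2n-j$. The expected number of edges meeting the complement is at least $3\mu i/4$, and we need only $Mi/(2n-1)\le2\mu i/3$ of them. Chernoff bounds hold for sampling without replacement [23]. They give failure probabilities $e^{-\Omega(\mu j)}$ and $e^{-\Omega(\mu i)}$ in these two cases, and $e^{-\Omega(\mu)}$ for each degree. There are at most $(2n)^j$ sets of size $j$, so a union bound proves the claim.

On this event $E$ is scarce. Let $F$ be a nonempty proper subset of $E$ with $j$ indices and $k$ components. If $F$ is connected and spanning, then $|F|\le D=f(F)$. Otherwise $j-k<2n-1$, and summing over the components gives
$$|F|\le\frac{M(j-k)}{2n-1}<r(j-k)+r+D_0\le f(F)+1 .$$
Thus $|F|\le f(F)$ in both cases, and $\nu(E-e)=D$ for every $e$. ∎

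By Theorem 3, no admissible design achieves almost sure uniqueness with fewer examples.

For $d=P=Q=n$ and rank $(r,r,r)$, the corollary applies when $C\log n\le r\le n/C$, for a suitably large $C$. It requires fewer than $3rn+r^3$ examples. The sample complexities in [1] are of order $rn^2\log n$ in this setting, although they concern a different goal, namely the excess risk of convex estimators.

### 4.3 Concentrated designs

The bounds in the definition of a scarce design have the right order in $r_1$. Let $d=r_1\ge60$. Then $r_1+1$ examples of a single task have rank at most $r_1$, whereas $\nu=r_1+1$.

For the bound on rows, let $r_2=r_3=r\ge3$, and place three examples on each task of an $(r-1)\times r_1r$ block. Each row of the block has $3r_1r$ examples. The three copies of the block supply its spanning tree, its row assignments, and its column assignments, respectively, and at least $D_0$ examples remain. Hence $\nu(E)=f(E)=2r_1r^2-r^2-r$.

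However, the mode-3 unfolding of the block is an $r_1r\times r_1(r-1)$ matrix of rank at most $r$. Therefore $\operatorname{rk}(E)\le2r_1r^2-r^2-r_1r<\nu(E)$.

## 5 Discussion

In matrix completion, every well-observed block can be reparametrized by its own invertible matrix, and aligning these matrices is difficult. In MLMTL, a shared core with many feature directions leaves only one scalar per block, $(u,v)\mapsto(\lambda u,v/\lambda)$. A single example aligns two such scalars, which explains the spanning tree in Corollary 1.

Our results concern identifiability. The criterion is efficiently checkable, but we give neither an efficient algorithm for finding the tensor nor error bounds under noise. The uniqueness condition is sufficient but not necessary, and we have not optimized the constant in (3).

## References

[1] K. Wimalawarne, M. Sugiyama, R. Tomioka. Multitask learning meets tensor factorization: task imputation via convex optimization. *NIPS*, 2014.

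[2] B. Romera-Paredes, H. Aung, N. Bianchi-Berthouze, M. Pontil. Multilinear multitask learning. *ICML*, 2013.

[3] A. Singer, M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[4] F. Király, L. Theran, R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[5] D. I. Bernstein. Completion of tree metrics and rank 2 matrices. *Linear Algebra Appl.*, 2017.

[6] D. Garamvölgyi, B. Jackson, T. Jordán, S. Villányi. Sufficient conditions for the bipartite rigidity, symmetric completability and hyperconnectivity of graphs. arXiv:2511.00298.

[7] P. Breiding, F. Gesmundo, M. Michałek, N. Vannieuwenhoven. Algebraic compressed sensing. *Appl. Comput. Harmon. Anal.*, 2023.

[8] A. Zhang. Cross: efficient low-rank tensor completion. *Ann. Statist.*, 2019.

[9] M. Ashraphijuo, V. Aggarwal, X. Wang. Deterministic and probabilistic conditions for finite completability of low-Tucker-rank tensor. arXiv:1612.01597.

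[10] M. Sørensen, L. De Lathauwer. Fiber sampling approach to canonical polyadic decomposition and application to tensor completion. *SIAM J. Matrix Anal. Appl.*, 2019.

[11] S. S. Sofi, L. De Lathauwer. Tensor train completion from fiberwise observations along a single mode. arXiv:2509.18149.

[12] J. Cruickshank, F. Mohammadi, A. Nixon, S. Tanigawa. Identifiability of points and rigidity of hypergraphs under algebraic constraints. arXiv:2305.18990.

[13] T.-S. Tay. Rigidity of multi-graphs I: linking rigid bodies in $n$-space. *J. Combin. Theory B*, 1984.

[14] W. Whiteley. A matroid on hypergraphs, with applications in scene analysis and geometry. *Discrete Comput. Geom.*, 1989.

[15] R. Connelly, T. Jordán, W. Whiteley. Generic global rigidity of body-bar frameworks. *J. Combin. Theory B*, 2013.

[16] L. Lovász. Flats in matroids and geometric graphs. In *Combinatorial Surveys*, 1977.

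[17] R. Connelly. Generic global rigidity. *Discrete Comput. Geom.*, 2005.

[18] S. Tanigawa. Sufficient conditions for the global rigidity of graphs. *J. Combin. Theory B*, 2015.

[19] L. Crespo Ruiz, F. Santos. Bar-and-joint rigidity on the moment curve coincides with cofactor rigidity on a conic. *Combinatorial Theory*, 2023.

[20] M. Marcus, B. N. Moyls. Transformations on tensor product spaces. *Pacific J. Math.*, 1959.

[21] A. Schrijver. *Combinatorial Optimization*. Springer, 2003.

[22] D. Kressner, M. Steinlechner, B. Vandereycken. Low-rank tensor completion by Riemannian optimization. *BIT*, 2014.

[23] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

# Supplementary material

We write $(c,a,b)=(r_1,r_2,r_3)$. Thus $a,b\ge2$, $a\le mb$, $b\le ma$, and $c\ge20m$. We repeatedly use the fact that a polynomial matrix attains its maximal rank at generic points.

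## A Proof of Lemma 2

A *circuit* is a minimal set of examples with dependent gradients. The set $R$ is the union of the circuits.

**Proof of part (a).** This is the usual argument for generic points on flats [16]. Let $F$ be a circuit and $e\in F$. Then $x_e^\top J_e$ lies in the span of the gradients of $F-e$. Neither this span nor $J_e$ involves $x_e$, so by genericity all rows of $J_e$ lie in it. It follows that $\rho(F)=|F|-1$ and $\rho(R)=\operatorname{rk}(R)$. Each example outside $R$ adds one to the rank.

**Proof of part (b): degrees.** We show that a circuit has more than $a$ examples in every row $p$ that it touches. The $u_p$-part of the gradient of an example $e$ of task $(p,q)$ is the image of $(A^\top x_e)\otimes v_q$ under $G$, regarded as a linear map $\mathbb R^c\otimes\mathbb R^b\to\mathbb R^a$. In a circuit these images are dependent.

Suppose that the row has at most $a\le cb$ examples. List them task by task, and specialize the vectors $A^\top x_e$ cyclically to the $c$ standard basis vectors. Each basis vector is used at most $b$ times, and never twice for one task. Hence the vectors $(A^\top x_e)\otimes v_q$ are independent, and some $G$ maps them to independent vectors. The images are therefore generically independent, a contradiction.

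Thus every row of $R$ has more than $a/m$ neighbors. If one column is deleted, the row either disappears or keeps at least half of its neighbors. The same argument applies to columns.

**Proof of part (b): size.** It remains to find a scarce subset of $R$ of size $13mab$. Deleting a row and a column removes at most $m(a+b)\le mab$ of its examples.

First let $E$ be scarce, and let $F$ be a circuit. Draw the $u_p$ and $v_q$ independently and uniformly from the unit spheres. Let $\Gamma$ be the Gram matrix of the vectors $u_p\otimes v_q$, indexed by the examples of $F$. Separating the pairs of examples that share a task, a row, a column, or nothing, we obtain
$$\operatorname{tr}\Gamma=|F|,\qquad \mathbb E\operatorname{tr}(\Gamma^2)\le|F|\Big(3m+\frac{|F|}{ab}\Big).$$
Since $\operatorname{rank}\Gamma\ge(\operatorname{tr}\Gamma)^2/\operatorname{tr}(\Gamma^2)$, these vectors generically span a space of dimension at least $|F|/(3m+|F|/(ab))$. Varying the $c$ coordinate forms of $G$ gives
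$$|F|>\rho(F)\ge\frac{c\,|F|}{3m+|F|/(ab)}. \tag{4}$$
Hence $|F|>(c-3m)ab\ge17mab$.

Next let $E$ satisfy the second admissibility condition, and let $F$ be a maximal scarce subset of $R$. Suppose that $|F|<13mab$. Then fewer than $13a$ rows have $mb$ examples of $F$, and fewer than $13b$ columns have $ma$. By maximality, these rows and columns cover $R\setminus F$. Deleting them leaves at most $|F|+|E\setminus R|$ examples. This is less than $13mab+D$, because $|E\setminus R|\le\operatorname{rk}(E)\le D$, and we have a contradiction. ∎

## B Proof of Lemma 3

We begin with an interpolation property.

**Lemma 4.** *Let $F$ be scarce with $|F|\ge12mab$, and let $t_p,s_q$ be generic. Suppose that a polynomial $H(t,s)$ vanishes at $(t_p,s_q)$ for all $(p,q)\in F$. If its degrees in $(t,s)$ are at most $(a,2b-1)$, or at most $(2a-1,b)$, then $H=0$.*

*Proof.* By symmetry we treat the first case. We construct, one after another, $a+1$ disjoint groups of rows, each having at least $2b$ neighbors.

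Suppose that the current group has neighbor set $U$ with $|U|<2b$. The columns in $U$ carry fewer than $2mab$ examples. As long as the unused rows carry at least $4mab$ examples, one of them has more than half of its examples outside $U$. We add that row to the group.

If a row chosen in this way brings $j$ new neighbors, it has fewer than $2mj$ examples. The rows of a group other than the last therefore carry fewer than $4mb$ examples, and the last carries at most $mb$. All the groups together use fewer than $5mb(a+1)\le7.5mab$ examples, so the construction can be completed.

Now specialize $t_p$ to be constant within each group and different between groups, keeping the $s_q$ distinct. Then $H(t,\cdot)$ has at least $2b$ roots, and so vanishes, for $a+1$ values of $t$. Hence $H=0$. The evaluation matrix has full column rank at this point, and therefore also generically. ∎

In what follows we omit the factors of indices that $F$ does not touch. A *motion* is a direction $(\dot A,N,\dot u,\dot v)$ in parameter space. It is *trivial* if
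$$\dot A=AX,\quad N=-XG-G(Y\cdot,\cdot)-G(\cdot,Z\cdot),\quad \dot u_p=Yu_p+\lambda_iu_p,\quad \dot v_q=Zv_q-\lambda_iv_q, \tag{5}$$
where $X,Y,Z$ are matrices and $i$ is the component of $F$ containing $p$ or $q$. Trivial motions lie in the kernel of $J_e$ for every $e\in F$. We first treat the model without $A$.

**Lemma 5.** *Let $G$ consist of at least $16m+3$ bilinear forms, and let $(G,u,v)$ be generic.*

*(a) If $G(Y\cdot,\cdot)+G(\cdot,Z\cdot)=0$, then $(Y,Z)=(\gamma I,-\gamma I)$ for a scalar $\gamma$.*

*(b) If $F$ is rich, then every solution of*
$$N(u_p,v_q)+G(\dot u_p,v_q)+G(u_p,\dot v_q)=0\qquad((p,q)\in F) \tag{6}$$
*is trivial with $X=0$.*

*Proof.* It suffices to prove both statements at one point. This is clear for (a). Given (a), the trivial motions with $X=0$ generically have dimension $a^2+b^2+k(F)-1$, and they have at most this dimension at any point. The solution space of (6) has its smallest dimension at generic points, which gives the reduction for (b).

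Moment curves are a familiar special position in rigidity theory (see, e.g., [19]). We take $u_p=u(t_p)$ and $v_q=v(s_q)$, where $t_p,s_q$ are generic and
$$u(t)=(1,t,\dots,t^{a-1}),\qquad v(s)=(1,s,\dots,s^{b-1}).$$
We write coordinates as $u[0],u[1],\dots$. We identify a bilinear form with its value at $(u(t),v(s))$, a polynomial of degrees at most $(a-1,b-1)$.

*Step 1: eliminating $\dot v$.* Divide $\{0,\dots,a-2\}$ into at most $2m$ intervals of length at most $\lceil a/(2m)\rceil\le b$. For each interval $\{i_0,\dots,i_0+\ell-1\}$, include in $G$ the four forms
$$G_{\alpha\beta}(u,v)=\sum_{j=0}^{\ell-1}u[i_0+j+\alpha]\,v[j+\beta],\qquad \alpha\in\{0,1\},\ \beta\in\{0,b-\ell\}.$$
They satisfy $G_{1\beta}(u_p,\cdot)=t_pG_{0\beta}(u_p,\cdot)$. Set
$$z_{p,i}=\dot u_p[i+1]-t_p\dot u_p[i],\qquad H_\beta=N_{1\beta}-tN_{0\beta}.$$
Subtracting $t_p$ times the $(0,\beta)$ equation in (6) from the $(1,\beta)$ equation, we obtain
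$$H_\beta(t_p,s_q)+s_q^{\beta}\sum_{j=0}^{\ell-1}z_{p,i_0+j}\,s_q^j=0. \tag{7}$$
Thus $H_{b-\ell}-s^{b-\ell}H_0$ vanishes on $F$, and it is zero by Lemma 4. Comparing degrees in $s$ shows that $H_0=-\sum_{j<\ell}g_{i_0+j}(t)s^j$ for polynomials $g_i$ of degree at most $a$.

Row $p$ has at least $\ell$ neighbors, with distinct $s_q$. Hence (7) with $\beta=0$ gives $z_{p,i}=g_i(t_p)$ for every $i$ in the interval, and so for all $0\le i\le a-2$.

*Step 2: identifying $\dot u$ and $\dot v$.* Consider the linear map
$$Y\mapsto\big((Yu(t))[i+1]-t\,(Yu(t))[i]\big)_{i=0}^{a-2} \tag{8}$$
from $a\times a$ matrices to $(a-1)$-tuples of polynomials of degree at most $a$. If $Y$ is in its kernel, then $Yu(t)=\varphi(t)u(t)$ for a polynomial $\varphi$. The last coordinate forces $\varphi$ to be constant, so the kernel consists of the scalar matrices. The target has dimension $a^2-1$, and therefore the map is onto.

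Choose $Y$ with image $(g_i)$. Each coordinate of $\dot u_p-Yu_p$ is then $t_p$ times the previous one, so $\dot u_p=Yu_p+\xi_pu_p$ for a scalar $\xi_p$. This used at most $8m$ forms. With at most $8m$ more, chosen symmetrically, we obtain $\dot v_q=Zv_q+\eta_qv_q$.

The same elimination proves (a). Applied with $N=0$, $\dot u=Yu(t)$, and $\dot v=Zv(s)$ for all $(t,s)$, it shows that $Y$ is in the kernel of (8). Thus $Y$ is scalar, and so is $Z$ by symmetry. The two scalars sum to zero.

*Step 3: the scalars.* After subtracting a trivial motion, (6) becomes
$$N(t_p,s_q)+(\xi_p+\eta_q)G(u_p,v_q)=0 .$$
Include in $G$ the three forms $1$, $t^{a-1}$, and $s^{b-1}$, and set any remaining forms to zero. Let $N',N'',N'''$ be the three corresponding coordinates of $N$.

Both $N''-t^{a-1}N'$ and $N'''-s^{b-1}N'$ vanish on $F$, so they are zero by Lemma 4. Comparing degrees shows that $N'$ is constant. Hence $\xi_p+\eta_q$ equals a constant $\gamma$ on $F$.

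Subtract the trivial motion with $Y=\gamma I$. Now $\xi_p=-\eta_q$ on every edge, so $\xi_p$ and $-\eta_q$ take a common value $\lambda_i$ on each component. Finally, $N$ vanishes on $F$, and $N=0$ by Lemma 4. ∎

We now prove Lemma 3. Since $A$ is injective, Lemma 5(a) shows that the motions (5) form a space of dimension $c^2+a^2+b^2+k(F)-1$. There are $dc+abc+aP(F)+bQ(F)$ parameters. The difference is $f(F)$, and hence $\rho(F)\le f(F)$.

Let $F$ be rich, and consider a motion in the kernel of all $J_e$ with $e\in F$. Then $\dot A\,G(u_p,v_q)$ lies in the range of $A$ for $(p,q)\in F$. We claim that $\dot A=AX$ for some $X$. This is automatic if $c=d$. If $c\le ab$, then $G$ maps $\mathbb R^a\otimes\mathbb R^b$ onto $\mathbb R^c$. The vectors $u_p\otimes v_q$ span $\mathbb R^a\otimes\mathbb R^b$ by Lemma 4, and the claim follows.

Subtracting a trivial motion makes $\dot A=0$, and Lemma 5(b) applies. Thus the kernel consists exactly of the trivial motions, and $\rho(F)=f(F)$. ∎

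## C Proof of Theorem 2

The comparison of tangent spaces below follows Connelly [17]. Deleting vertices to obtain uniqueness is an idea used in [6, 18]. Let $(w'_{pq})$ be a fitting tensor, and let $\bar R$ be the set of tasks whose two indices lie in one component of $R$.

**Step 1: the fibers on $R$ agree.** Let $e\in R$. By Lemmas 1 and 2(a), both $w_e$ and $w'_e$ are algebraic over the field generated by the data of $E-e$. The coordinates of $x_e$ are algebraically independent over that field. Thus $\langle x_e,w_e-w'_e\rangle=0$ implies $w'_e=w_e$.

If no index has two neighbors in $R$, we are done. We assume otherwise.

**Step 2: the second solution is generic.** Write $w_F$ for the tuple of fibers on $F$. By Lemmas 2 and 3,
$$\rho(\bar R)\le f(\bar R)=f(R)=\rho(R).$$
Hence $w_{\bar R}$ and $w_R$ have the same transcendence degree over $\mathbb Q$.

The tuple $w'_{\bar R}$ satisfies every polynomial relation over $\mathbb Q$ that $w_{\bar R}$ does, because such relations are identities in $\theta$. It also contains $w_R$. Therefore the surjection $\mathbb Q[w_{\bar R}]\to\mathbb Q[w'_{\bar R}]$ preserves transcendence degree and is an isomorphism. Extend it to an automorphism $\sigma$ of $\mathbb C$, which fixes $w_R$.

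Put $(A',G',u',v')=\sigma(\theta)$. Then $w'_{pq}=A'G'(u'_p,v'_q)$ on $\bar R$. From now on we work over $\mathbb C$.

**Step 3: the products of factors are linearly related.** The image $T$ of the stacked Jacobian $(J_e)_{e\in R}$ is the tangent space, at the generic point $w_R$, of a variety defined over $\mathbb Q$. Hence $\sigma(T)=T$.

Project $T$ onto the first $c$ coordinates of every fiber. These coordinates are $c$ generic bilinear forms in $(u_p,v_q)$. Consider the projected vectors whose first $c-1$ coordinates vanish at every task. Since $c-1\ge16m+3$, Lemma 5(b) shows that they come from motions whose $\dot u$ and $\dot v$ are as in (5). Their last coordinates therefore form exactly the space
$$\mathcal C=\{(N(u_p,v_q))_{(p,q)\in R}: N\text{ is a bilinear form}\}.$$
It follows that $\sigma(\mathcal C)=\mathcal C$.

Thus the families $(u_pv_q^\top)$ and $(u'_pv_q'^\top)$, indexed by $R$, satisfy the same linear relations. Both span $\mathbb C^{a\times b}$ by Lemma 4. Hence there is an invertible linear map $L$ such that
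$$u'_pv_q'^\top=L(u_pv_q^\top)\qquad((p,q)\in R). \tag{9}$$

**Step 4: $L$ preserves rank one.** Fix $(p_0,q_0)\in R$. Deleting row $p_0$ and column $q_0$ from $R$ leaves a rich set $R_0$. Choose tasks $(p_i,q_i)\in R_0$, $1\le i\le ab$, for which the matrices $u_{p_i}v_{q_i}^\top$ form a basis. Define
$$B(z)=\sum_iz_i\,u_{p_i}v_{q_i}^\top,$$
and let $\mathcal I$ be the space of quadratic forms in $z$ spanned by the $2\times2$ minors of $B(z)$.

The coefficients of the reduced echelon basis of $\mathcal I$ are rational functions of the factors touched by $R_0$. They are unchanged by changes of basis of $\mathbb C^a$ and $\mathbb C^b$, and by rescalings $(\lambda u,v/\lambda)$ of the components of $R_0$. Their gradients therefore annihilate the trivial motions of $R_0$. By Appendix B and the Jacobian criterion, they are algebraic over $\mathbb K=\mathbb Q(w_{R_0})$. Since $\sigma$ fixes $\mathbb K$, the space $\sigma(\mathcal I)$ also has a basis with coefficients algebraic over $\mathbb K$.

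By (9), $\sigma(\mathcal I)$ is spanned by the $2\times2$ minors of $L(B(z))$. For each $\varphi$ in the above basis, consider the polynomial
$$(u,v)\mapsto\varphi\big(B^{-1}(uv^\top)\big).$$
It vanishes at $(u_{p_0},v_{q_0})$, again by (9). Its coefficients are algebraic over the field generated by the parameters other than $u_{p_0}$ and $v_{q_0}$. Hence it vanishes identically, and $L$ maps every rank-one matrix to a rank-one matrix.

**Step 5: conclusion.** The theorem of Marcus and Moyls [20] states that such a map is $M\mapsto YMZ^\top$ or, if $a=b$, possibly $M\mapsto YM^\top Z^\top$, with $Y$ and $Z$ invertible. In the second case, (9) would make the factors of two distinct neighbors of one index parallel, contrary to genericity.

In the first case, (9) gives $u'_p=\xi_pYu_p$ and $v'_q=\eta_qZv_q$, with $\xi_p\eta_q=1$ on $R$. Following paths, we get $\xi_p\eta_q=1$ on $\bar R$, so (9) holds on $\bar R$. For $(p,q)\in\bar R$, write $u_pv_q^\top=B(z)$. Then
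$$w'_{pq}=\sum_iz_iw'_{p_iq_i}=\sum_iz_iw_{p_iq_i}=w_{pq}.$$

Finally, if $\nu(E-e)=D$ for every $e$, then $R=E$ by Theorem 1, and $E$ contains a spanning tree. Thus $\bar R$ contains all tasks. ∎

## D Proof of Theorem 3

If $\nu(E)<D$, then Corollary 1 applies. We may therefore assume $\nu(E)=|E|=D$. The second admissibility condition is then impossible, so $E$ is scarce.

Take a generic $\theta$ with tensor $\mathcal W$, and additional generic scalars $\tau_p$. Let $\mathcal H$ be the tensor whose $(p,q)$ fiber is
$$h_p=A(0,\dots,0,1,\tau_p)^\top\ne0 .$$
Its multilinear rank is at most $(2,2,1)$, so it belongs to the model. Choose each input $x_e$ in row $p$ generically in the hyperplane $h_p^\perp$.

**The gradients at $\theta$ remain independent.** Suppose that $F$ is a circuit. The argument for Lemma 2(a) now shows that the kernel of the gradients of $F$ consists of the motions for which $\dot w_{pq}$ is a multiple of $h_p$ for all $(p,q)\in F$.

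The degree argument of Appendix A applies with the first $c-2$ basis vectors, which are orthogonal to $(0,\dots,0,1,\tau_p)^\top$. Varying only the first $c-2$ forms gives (4) with $\operatorname{rk}(F)$ in place of $\rho(F)$ and $c-2$ in place of $c$. Hence $|F|>15mab$, and $F$ is rich. The degree bounds and scarcity also give $a<mb$ and $b<ma$. Thus $m\ge2$ and $c-2\ge16m+3$.

Consider a motion in the kernel. Since $h_p$ lies in the range of $A$, we have $\dot A=AX$ as in Appendix B. Apply Lemma 5(b) to the first $c-2$ forms, and subtract the resulting trivial motion. Only the last two coordinates of $N$ remain, and they satisfy
$$N_c(u_p,v_q)=\tau_pN_{c-1}(u_p,v_q)\qquad((p,q)\in F).$$
On the moment curves with $\tau_p=t_p^a$, Lemma 4 gives $N_c=t^aN_{c-1}$, which forces $N_c=N_{c-1}=0$. The same then holds generically.

The kernel therefore consists of trivial motions, and $|F|-1=f(F)$. By (2), this contradicts $\nu(E)=|E|$.

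**A second solution.** For small $\varepsilon>0$, move each $x_e$ slightly so that it is orthogonal to $h_p-\varepsilon w_{pq}$. The distinct tensors $\mathcal H$ and $\varepsilon\mathcal W$ now give the same responses.

By continuity and scaling, the $D$ gradients at $\varepsilon\mathcal W$ are independent, so the response map is a submersion there. By the implicit function theorem, for all nearby inputs and all parameters near those of $\mathcal H$, a second real tensor near $\varepsilon\mathcal W$ gives the same responses. These inputs and parameters form a nonempty open set. ∎
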